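# Sharp Limits on the Transient of Discrete-Time Adaptive Control with Many Lipschitz Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisher and Annaswamy proved that gradient descent and the high-order tuner achieve asymptotic tracking for noise-free discrete-time plants with $p$ matched Lipschitz nonlinearities. We ask how far the transient can be improved when the unknown coefficients have $\ell_1$ norm at most $L$. For $L>1$, both laws can produce a peak error exponential in $p$. For every reference model and all large $L$, the best peak attainable by a deterministic controller is $p^{\Theta(L^2)}$ as $p\to\infty$. For scalar plants, and controllers that see the nonlinearities only through the measured regressor, we find the exponent exactly. The optimal peak is bounded in $p$ for $L<3/2+\sqrt2$. At this value the exponent jumps to $\log_2(1+1/\sqrt2)$, and beyond it the exponent is given by an explicit maximization in one variable. A jump to at least $1/3$ occurs at the same point even for controllers designed for the particular nonlinearities.

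## I. INTRODUCTION

A stability theorem in adaptive control says that the tracking error eventually vanishes, but usually not how large it becomes first. This matters most when the uncertainty is expanded in many basis functions.

Fisher and Annaswamy [1] study plants whose matched uncertainty is a linear combination of the states and of $p$ known functions, each Lipschitz and zero at the origin. They prove global tracking for normalized gradient descent [2] and for the high-order tuner of [3]. Their theorem holds for every finite $p$, and it cannot hold uniformly in $p$. Indeed, Xie and Guo [4] showed that a scalar plant with a completely unknown $L$-Lipschitz nonlinearity and bounded noise is stabilizable if and only if
$$L<L_c:=\tfrac32+\sqrt2 .$$
Above $L_c$, then, one expects the guarantee of [1] to deteriorate as $p$ grows. We determine how fast it must do so.

Other known limits concern different questions. Liu [5] finds the critical growth rate of a nonlinearity with unknown exponent. Ho [6] finds the exact minimax peak for a scalar linear plant with one unknown parameter. Chen and Hazan [7] prove a cost exponential in the *state* dimension for unknown linear systems. Here the state dimension is fixed and may equal one.

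On the positive side, multiplicative updates learn $\ell_1$-bounded linear functions with total squared error $O(L^2\ln p)$ [8], [9]. Mirror descent was brought to continuous-time adaptive control by Boffi and Slotine [10]. Boveiri and Mohajerin Esfahani [11] recently used it to obtain nearly dimension-free regret bounds in discrete time. These are guarantees for particular control laws, whereas our subject is the best peak over all controllers.

Our main contribution is an exact growth exponent. Consider scalar plants, and deterministic controllers that see the nonlinearities only through the measured regressor, as those of [1] do. For $L\ge L_c$, the optimal peak is $p^{\kappa(L)+o(1)}$, where
$$\kappa(L)=\max_{\rho>1,\ S(\rho)\le L}\ \frac{\ln\rho}{I\big(S(\rho)/L\big)}\tag{1}$$
and
$$S(\rho)=\frac{\rho(\rho-\frac12)}{\rho-1},\qquad I(t)=\frac{(1+t)\ln(1+t)+(1-t)\ln(1-t)}{2}.$$
For $L>L_c$, the upper and lower bounds differ only by a power of $\ln p$. The formula has a direct reading. To make the range of the state grow by a factor $\rho$ per step, the plant must present an unpredictable slope of size $S(\rho)$. Each such slope uses $I(S(\rho)/L)$ out of a total of $\ln p$ units of information.

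To our knowledge, neither this exponent nor the polynomial lower bounds for arbitrary controllers have appeared before. Our controller takes its nearest-neighbor and midpoint structure from [4], and our adversaries adapt the one used there. The new ingredients are the information cost assigned to each step and a slope predictor that enforces this cost exactly.

Section II defines the minimax peak. Section III shows that the laws of [1] are far from optimal and finds the optimal order for any reference model. Section IV establishes (1). Section V treats tailored controllers and Euclidean uncertainty, and Section VI concludes. All proofs are in the Appendix.

## II. PROBLEM SETTING

The plant and reference model are those of [1]:
$$x_{k+1}=A_px_k+B\Big(\sum_{i=1}^pa_if_i(x_k)+u_k\Big),\qquad x_{m(k+1)}=A_mx_{mk}+Br_k .$$
Here $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The matrix $A_p$ and the vectors $a_i$ are unknown. The tracking error is $e_k=x_k-x_{mk}$, and $\|\cdot\|$ is the Euclidean norm.

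**Assumption 1.** $A_m$ is Schur-stable, $(A_m,B)$ is controllable, $B$ has full column rank, and $A_m=A_p+BK_*$ for some $K_*$. Each $f_i:\mathbb R^n\to\mathbb R$ is 1-Lipschitz with $f_i(0)=0$.

These are the hypotheses of [1], with each Lipschitz constant absorbed into $a_i$. Set
$$\phi(x)=[x^\top,-f_1(x),\dots,-f_p(x)]^\top,\qquad \phi_k=\phi(x_k),\qquad \Theta_*=[K_*,a_1,\dots,a_p].$$
The plant becomes
$$x_{k+1}=A_mx_k+B(u_k-\Theta_*\phi_k).\tag2$$

**Assumption 2.** Every row of $\Theta_*$ has $\ell_1$ norm at most $L$, where $L>0$.

Every plant of [1] satisfies Assumption 2 for some $L$. The number $L$ is the Lipschitz constant that Assumption 1 guarantees for each component of the uncertainty $\Theta_*\phi$. A nonzero nominal parameter can be absorbed into $u_k$.

The controllers of [1] apply $u_k=\hat\Theta_k\phi_k+r_k$ and update $\hat\Theta_k$ using the measurable prediction error
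$$\varepsilon_{k+1}=(B^\top B)^{-1}B^\top(e_{k+1}-A_me_k)=(\hat\Theta_k-\Theta_*)\phi_k .\tag3$$

### A. The Minimax Peak

A *task of size* $\sigma>0$ consists of initial states and a reference input with $\|x_0\|\le\sigma$ and $\sup_k\|x_{mk}\|\le\sigma$. The *peak* of a trajectory is $\sup_k\|e_k\|/\sigma$.

All controllers in this paper are deterministic and causal. They know $A_m,B,L,p,\sigma$ and the reference signals, and may have unlimited memory. We distinguish two kinds.

- A *regressor-driven* controller learns about the $f_i$ only through $\phi_0,\dots,\phi_k$. This class contains every deterministic adaptive law that can be inserted into Algorithm 1 of [1].
- A *tailored* controller may depend on the functions $f_1,\dots,f_p$ in their entirety.

For fixed $(A_m,B)$, the corresponding minimax peaks are
$$\Gamma(L,p)=\inf_{\text{regressor-driven}}\ \sup_{f,\ \Theta_*,\ \text{task}}\text{peak},\qquad 
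\Gamma^\circ(L,p)=\sup_f\ \inf_{\text{tailored}}\ \sup_{\Theta_*,\ \text{task}}\text{peak}.$$
The suprema are subject to Assumptions 1 and 2. Clearly $\Gamma^\circ\le\Gamma$, and both are nondecreasing in $L$. All our lower bounds use $x_{mk}\equiv0$ and do not require the controller to track.

### B. Preliminaries

The expansion
$$I(t)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)},\qquad |t|\le1,\tag4$$
gives $I(1)=\ln2$ and $t^2/2\le I(t)<t^2\ln2$ for $0<t<1$.

Since $S(\rho)=(\rho-1)+\frac32+\frac1{2(\rho-1)}$, the minimum of $S$ is $L_c$. It is attained only at $\rho_c=1+1/\sqrt2$. The function $r\mapsto\ln S(e^r)$ is convex on $(0,\infty)$, because its second derivative at $\rho=e^r$ is
$$\frac{\rho}{(\rho-1)^2}-\frac{\rho/2}{(\rho-1/2)^2}>0 .$$

Let $d=2(n+p)$ and $\psi=[\phi^\top,-\phi^\top]^\top$. For a row $\theta$ with $\|\theta\|_1\le L$, we can write $\theta\phi=Lq^\top\psi$ with a probability vector $q\in\mathbb R^d$. We denote relative entropy by $D(q\|q')$.

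The lower bounds use a geometric fact of a type familiar from random $\pm1$ polytopes [12], [13]. We prove the form that we need.

**Lemma 1.** Fix $t\in(0,1]$ and let $T=\lceil(\ln p-4\ln\ln p)/I(t)\rceil$. For all large $p$, there are $v_1,\dots,v_p\in\{\pm1\}^T$ whose convex hull contains $[-t,t]^T$.

*Proof:* See Subsection A in the Appendix.

## III. GRADIENT-BASED LAWS AND THE OPTIMAL ORDER

Both laws of [1] change their estimates only along measured regressors. Starting from $\hat\Theta_0=0$, and for any gains, they therefore satisfy
$$\hat\Theta_k\in\operatorname{span}\{\phi_0^\top,\dots,\phi_{k-1}^\top\}\tag5$$
when $m=1$. Hadamard matrices are known to defeat such learners [14]. That idea can be realized in closed loop with Lipschitz regressors.

**Theorem 1.** Let $n=m=B=1$, and suppose $\rho:=|A_m|+L>1$. Put $\nu=\lceil(\rho+1)^2/(\rho-1)^2\rceil$. For every $p$, there are a task and a plant satisfying Assumptions 1 and 2, with all $a_i=0$, on which every controller $u_k=\hat\Theta_k\phi_k+r_k$ satisfying (5) has peak at least $\rho^{p/(2\nu)}$.

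*Proof:* See Subsection B in the Appendix.

The true plant in this example is linear. The transient is caused by the unused nonlinearities in the regressor.

A different adaptive law avoids this. Let row $j$ of $\hat\Theta_k$ be represented by a probability vector $q^j_k$ as in Section II-B, with $q_0^j$ uniform. Apply the exponentiated gradient update of [9],
$$q^j_{k+1,i}\ \propto\ q^j_{k,i}\exp\Big(-\frac{\varepsilon^j_{k+1}\,\psi_i(x_k)}{L\|\phi_k\|_\infty^2}\Big),\tag6$$
making no update when $\phi_k=0$.

**Theorem 2.** Let Assumptions 1 and 2 hold, with $n,m,A_m,B$ fixed.

1. The law (6) gives $e_k\to0$ and peak at most $C_1d^{\,C_2L^2}$, where $C_1$ and $C_2$ depend only on $(A_m,B)$.
2. Let $\beta$ be the largest norm of a column of $B$. If $\beta L>8$, then $\Gamma^\circ(L,p)\ge p^{\beta^2L^2/64}$ for all large $p$.

*Proof:* See Subsection C in the Appendix.

**Remark 1.** Part 1 combines the error bound of [9] with a small-gain estimate, in the spirit of [10], [11]. Part 2 shows that for large $L$ no controller can improve its exponent by more than a constant factor. Unlike the laws of [1], the law (6) uses the bound $L$.

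## IV. THE EXACT EXPONENT FOR SCALAR PLANTS

From now on $n=m=B=1$. With $F=-\Theta_*\phi$ and $\bar u_k=A_mx_k+u_k$, equation (2) reads
$$x_{k+1}=F(x_k)+\bar u_k .$$
The function $F$ is $L$-Lipschitz and $F(0)=0$. At time $k$, the controller knows $F$ on $Z_k=\{0,x_0,\dots,x_{k-1}\}$. Let $J_k$ be the convex hull of $Z_{k+1}$, and let $\ell_k$ be its length.

### A. An Optimal Controller

**Algorithm 1.**

1. Apply $\bar u_0=2\sigma+L|x_0|$ and $\bar u_1=-2\sigma-L|x_1|$.
2. For $k\ge2$, let $b_k$ be the point of $Z_k$ nearest to $x_k$, taking the smaller one in a tie. Set $\delta_k=|x_k-b_k|$.
3. *Tracking step.* If $L\delta_k\le\sigma$, apply $\bar u_k=x_{m(k+1)}-F(b_k)$.
4. *Learning step.* Otherwise, form a prediction $\hat y_k\in[-1,1]$ of the normalized slope
$$y_k=\frac{F(x_k)-F(b_k)}{L\delta_k}\in[-1,1],$$
and apply $\bar u_k=\operatorname{mid}J_k-F(b_k)-L\delta_k\hat y_k$. The value $y_k$ becomes known at time $k+1$.

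The *slope error* at a learning step is $s_k=L|y_k-\hat y_k|$. The first proposition converts slope errors into a bound on the transient, whatever predictor is used.

**Proposition 1.** Run Algorithm 1 on a task of size $\sigma$, for any $L$-Lipschitz $F$ with $F(0)=0$. For each horizon $K\ge2$, there are $N\ge0$ distinct learning steps $k_1,\dots,k_N$ and numbers $\rho_1,\dots,\rho_N\in(1,2L+\frac12]$ such that
$$\max_{k\le K}|e_k|\le17(1+L)^3\sigma\prod_{j=1}^N\rho_j\tag7$$
and, if $N\ge1$,
$$\prod_{j=1}^Ns_{k_j}\ \ge\ \big(\rho_N-\tfrac12\big)\prod_{j=1}^{N-1}S(\rho_j).\tag8$$
If the state is bounded, then $e_k\to0$.

*Proof:* See Subsection D in the Appendix.

The second proposition supplies a predictor under which every large slope error uses part of a fixed entropy budget.

**Proposition 2.** Let $L>L_c$. There are $c>0$ and $\alpha\in(0,1]$, depending only on $L$, such that
$$S(\rho)\ge c\rho^\alpha\quad\text{for all }\rho>1.\tag9$$
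With these constants, there is a regressor-driven predictor for which, under Assumptions 1 and 2, the learning steps satisfy
$$s_k\le c\,e^{\alpha\kappa(L)\eta_k},\qquad \eta_k\ge0,\qquad\sum_k\eta_k\le\ln(2p+2).\tag{10}$$

*Proof:* See Subsection E in the Appendix.

### B. The Matching Lower Bound

**Proposition 3.** Let $\rho>1$ and $v_1,\dots,v_p\in\{\pm1\}^T$. For every regressor-driven controller, there are functions $f_i$ satisfying Assumption 1 and a vector $\varsigma\in\{\pm1\}^T$ with the following property. Whenever $K_*=0$ and $\sum_ia_iv_i=S(\rho)\varsigma$, the task with $x_0=\sigma=1$ and $x_{mk}\equiv0$ has peak at least $\rho^T/2$.

*Proof:* See Subsection F in the Appendix.

Together with Lemma 1, these propositions give the main result.

**Theorem 3.** Let $n=m=B=1$, let Assumptions 1 and 2 hold, and define $\kappa$ by (1).

1. If $L<L_c$, then $\sup_p\Gamma(L,p)<\infty$.
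2. If $L>L_c$, there is a constant $C(L)$ such that, for all large $p$,
$$\frac12\Big(\frac{p}{\ln^4p}\Big)^{\kappa(L)}\le\Gamma(L,p)\le C(L)\,p^{\kappa(L)} .$$
3. If $L=L_c$, then $\ln\Gamma(L,p)/\ln p\to\kappa(L_c)=\log_2(1+1/\sqrt2)\approx0.77$.

The upper bounds are attained by controllers that also ensure $e_k\to0$.

*Proof:* See Subsection G in the Appendix.

**Remark 2.** Part 1 is essentially the positive half of [4], and is included to complete the picture. Parts 2 and 3 show that the transition is discontinuous: no value of $L$ has an exponent strictly between $0$ and $\log_2(1+1/\sqrt2)$. By (4),
$$\lim_{L\to\infty}\frac{\kappa(L)}{L^2}=2\max_{\rho>1}\frac{\ln\rho}{S(\rho)^2}\approx0.165 .$$

**Remark 3.** For $1<L<L_c$, the laws of [1] have a worst-case peak exponential in $p$, while the optimal peak is bounded in $p$.

## V. TAILORED CONTROLLERS AND EUCLIDEAN UNCERTAINTY

In Proposition 3 the functions $f_i$ depend on the controller. The threshold and the jump remain when the functions are fixed first and disclosed in full.

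**Theorem 4.** Let $n=m=B=1$. If $L<L_c$, then $\sup_p\Gamma^\circ(L,p)<\infty$. If $L\ge L_c$, then $\Gamma^\circ(L,p)\ge p^{1/3}/6$ for every $p\ge1$.

*Proof:* See Subsection H in the Appendix.

The Lyapunov functions of [1] measure parameter error in the Euclidean norm. Let $\Gamma_2(R,p)$ be defined like $\Gamma$, with Assumption 2 replaced by $\|\Theta_*\|\le R$. Under this weaker prior information, exponential growth cannot be avoided, and our method gives its exact rate.

**Theorem 5.** Let $n=m=B=1$. For every $R>0$,
$$\lim_{p\to\infty}\frac{\ln\Gamma_2(R,p)}p=E(R):=\max_{\rho>1}\ \min\Big\{1,\frac{R^2}{S(\rho)^2}\Big\}\ln\rho\ >0 .$$

*Proof:* See Subsection I in the Appendix.

## VI. CONCLUSIONS AND FUTURE WORKS

Under an $\ell_1$ bound on the parameters, the worst-case transient for the plants of [1] can be reduced from exponential to polynomial in the number of nonlinearities. For large $L$, no deterministic controller improves on the order $L^2$ of the exponent. For scalar plants, polynomial growth begins exactly at the Xie–Guo constant, and the best exponent for regressor-driven controllers is $\kappa(L)$.

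We have not determined the exact exponent for tailored controllers or for $n>1$. Randomized controllers and noisy plants also remain to be studied.

## APPENDIX

In each lower bound, the unknown slopes are chosen one at a time in response to the controller. At the end we exhibit one fixed plant consistent with all the choices. Since the controller is deterministic, that plant reproduces the constructed trajectory.

### A. Proof of Lemma 1

If $t=1$, then $2^T\le p$ for large $p$, and we take all vertices of the cube.

Let $t<1$. Choose an integer $h$ such that $\tau=2h/T-1$ lies in $[t+2/T,\,t+4/T)$. For large $p$, we have $\tau\le(1+t)/2$, and hence $TI(\tau)\le TI(t)+O(1)$. Implied constants depend only on $t$.

Fix $w$ with $\|w\|_1=1$, and a sign vector $\varsigma$ with $\varsigma_jw_j=|w_j|$. Let $v$ be uniform on $\{\pm1\}^T$. The event that $v$ agrees with $\varsigma$ in exactly $h$ places has probability
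$$2^{-T}\binom Th\ge\frac{e^{-TI(\tau)}}{T+1},$$
by the standard estimate for binomial coefficients [15, Ch. 11].

Conditioned on this event, $1-w^\top v$ is nonnegative with mean $1-\tau$. By Markov's inequality, $w^\top v\ge\tau-1/T$ with conditional probability at least
$$\frac{1/T}{1-\tau+1/T}\ge\frac1T .$$
Therefore, for some $c_t>0$,
$$\Pr\{w^\top v\ge t+1/T\}\ge\frac{e^{-TI(\tau)}}{T(T+1)}\ge\frac{c_t\ln^2p}{p}.$$

The $\ell_1$ unit sphere has a $(1/T)$-net in the $\ell_1$ norm with at most $(1+2T)^T$ points. Draw $v_1,\dots,v_p$ independently. The probability that some net point $w$ has $\max_iw^\top v_i<t+1/T$ is at most
$$(1+2T)^Te^{-c_t\ln^2p}.$$
This tends to zero, since $T=O(\ln p)$.

For a successful draw, $\max_iw^\top v_i\ge t\|w\|_1$ for every $w$. The right side is the support function of $[-t,t]^T$, so the convex hull contains this cube. ∎

### B. Proof of Theorem 1

Let $T$ be the largest power of two with $\nu(T-1)\le p$. Then $T>p/(2\nu)$.

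Take a Hadamard matrix of order $T$ whose first column consists of ones. Delete that column, repeat every other column $\nu$ times, and pad with zero columns. The resulting rows $w_0,\dots,w_{T-1}\in\{0,\pm1\}^p$ satisfy $w_j^\top w_k=-\nu$ for $j\ne k$.

Let $f_i$ be odd, with
$$f_i(\rho^k)=\nu^{-1/2}w_{ki}\,\rho^k,\qquad 0\le k<T.$$
Let it be affine between consecutive points of $0,1,\rho,\dots,\rho^{T-1}$ and constant beyond them. Its slopes have magnitude at most $\nu^{-1/2}(\rho+1)/(\rho-1)\le1$.

Take all $a_i=0$, and take $A_p=\pm\rho$ with $A_pA_m\ge0$. Then $|K_*|=L$. For $0\le k<T$,
$$\phi(A_p^k)=A_p^k\,[1,\,-\nu^{-1/2}w_k^\top]^\top ,$$
and these vectors are pairwise orthogonal.

Use the task $x_0=\sigma=1$, $x_{mk}\equiv0$. By (5) and induction, $x_k=A_p^k$ and $u_k=0$ for all $k<T$. Thus $|e_T|=\rho^T$. ∎

### C. Proof of Theorem 2

*Part 1.* Fix a row and drop its index. Let $q_*$ represent the true row. When $\phi_k\neq 0$, put
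$$z=\frac{\psi(x_k)}{\|\phi_k\|_\infty}\in[-1,1]^d,\qquad \lambda=(q_k-q_*)^\top z=\frac{\varepsilon_{k+1}}{L\|\phi_k\|_\infty}.$$
Hoeffding's lemma gives $\ln\sum_iq_{k,i}e^{-\lambda z_i}\le-\lambda q_k^\top z+\lambda^2/2$. Hence
$$D(q_*\|q_{k+1})-D(q_*\|q_k)=\lambda q_*^\top z+\ln\sum_iq_{k,i}e^{-\lambda z_i}\le-\frac{\lambda^2}2 .$$

Now restore the rows, and set $\omega_k=\|\varepsilon_{k+1}\|/\|\phi_k\|_\infty$, with $\omega_k=0$ if $\phi_k=0$. Since $D(q_*\|q_0)\le\ln d$,
$$\sum_k\omega_k^2\le2mL^2\ln d .$$
By Assumption 1, $\|\phi_k\|_\infty\le\|x_k\|$, so $\|\varepsilon_{k+1}\|\le\omega_k\|x_k\|$.

Choose a norm $\|\cdot\|_*\ge\|\cdot\|$ and constants $a<1$ and $b$ with $\|A_mx\|_*\le a\|x\|_*$ and $\|Bv\|_*\le b\|v\|$. By (2) and (3),
$$\|x_{k+1}\|_*\le(a+b\omega_k)\|x_k\|_*+\|Br_k\|_* .$$
With $\bar a=(1+a)/2$,
$$a+b\omega\le\bar a+\frac{b^2\omega^2}{2(1-a)}\le\bar a\exp\frac{b^2\omega^2}{1-a^2}.$$
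A product of $N$ consecutive factors $a+b\omega_k$ is therefore at most $\bar a^Nd^{\,C_2L^2}$, where $C_2=2mb^2/(1-a^2)$.

We also have $\|Br_k\|\le(1+\|A_m\|)\sigma$. Summing the geometric series gives the peak bound. Finally, $\omega_k\to0$ and $x_k$ is bounded, so $\varepsilon_k\to0$. Since $e_{k+1}=A_me_k+B\varepsilon_{k+1}$, it follows that $e_k\to0$.

*Part 2.* Apply Lemma 1 with $t=8/(\beta L)<1$. For $1\le j\le T$, let $h_j(\tau)$ be the length of $[2^{j-1},2^j]\cap[0,\tau]$. Define
$$f_i(x)=\sum_{j=1}^Tv_{ij}\,h_j(\|x\|).$$
These functions satisfy Assumption 1 and do not depend on the controller.

Let $B_1$ be a column of $B$ with norm $\beta$. By Lemma 1, for each $w\in[-8/\beta,8/\beta]^T$, the plant
$$x_{k+1}=A_mx_k+Bu_k+B_1\sum_jw_jh_j(\|x_k\|)$$
satisfies Assumption 2.

Take $\|x_0\|=\sigma=2$ and $x_{mk}\equiv0$, and write $j_k=\lfloor\log_2\|x_k\|\rfloor$. The transition at time $k$ involves only the $w_j$ with $j\le j_k+1$. Suppose that $j_k\le T$ and that $w_{j_k}$ has not yet been assigned. This holds at $k=0$.

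After $u_k$ is chosen, set all other unassigned $w_j$ with $j\le j_k+1$ to zero. The two choices $w_{j_k}=\pm8/\beta$ give next states at distance $16\cdot2^{j_k-1}$ from each other. One of them has norm at least $2^{j_k+2}$, and we choose it. Then $j_{k+1}\ge j_k+2$, so the construction continues until $j_k>T$.

The peak is thus at least $2^T$. Since $\ln2/I(t)>1/t^2=\beta^2L^2/64$, the claim follows for large $p$. ∎

### D. Proof of Proposition 1

The first two inputs give
$$2\sigma\le x_1\le2(1+L)\sigma,\qquad -2\sigma-2Lx_1\le x_2\le-2\sigma .$$
Thus $J_2\supseteq[-2\sigma,2\sigma]$ and $\ell_2\le4(1+L)^2\sigma$.

At a tracking step, $|e_{k+1}|\le L\delta_k\le\sigma$, so $x_{k+1}\in J_k$. From time 2 onward, only learning steps can enlarge the interval.

Set $\Delta_2=\ell_2$ and $\Delta_{k+1}=\max\{\Delta_k,\ \ell_{k+1}-\ell_k\}$. By induction, neighboring points of $Z_{k+1}$ are at most $\Delta_k$ apart. In particular, $\delta_k\le\Delta_k$.

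At a learning step, $|x_{k+1}-\operatorname{mid}J_k|=s_k\delta_k$. Consequently, whenever $k\ge2$ and $\ell_{k+1}>\ell_k$,
$$\ell_{k+1}\le\tfrac12\ell_k+s_k\Delta_k .\tag{11}$$
Since $s_k\le2L$, this implies $\ell_{k+1}\le4L\Delta_k$ at such steps. Hence
$$\ell_K\le(1+4L)\Delta_K .\tag{12}$$

Let $k_1<\dots<k_N$ be the times in $\{2,\dots,K-1\}$ at which $\Delta_{k+1}>\Delta_k$. Define
$$G_0=\ell_2,\qquad G_j=\ell_{k_j+1}-\ell_{k_j},\qquad W_j=\sum_{i=0}^jG_i,\qquad\rho_j=\frac{W_j}{W_{j-1}}>1 .$$
We have $\Delta_{k_j}=G_{j-1}$ and $\ell_{k_j}\ge W_{j-1}$. So (11) gives $G_j+\frac12W_{j-1}\le s_{k_j}G_{j-1}$, that is,
$$s_{k_j}\ge\big(\rho_j-\tfrac12\big)\frac{W_{j-1}}{G_{j-1}} .$$
The last fraction equals $1$ for $j=1$, and $\rho_{j-1}/(\rho_{j-1}-1)$ for $j\ge2$. Multiplying over $j$ yields (8). The fraction is always at least $1$, so $\rho_j\le2L+\frac12$.

Inequality (7) follows from (12), from $\Delta_K\le W_N=\ell_2\prod_j\rho_j$, and from $|e_k|\le\ell_K+\sigma$.

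Finally, suppose the state is bounded. For each $\epsilon>0$, the states $x_k$ with $\delta_k>\epsilon$ are $\epsilon$-separated, so there are finitely many of them. Thus $\delta_k\to0$. All late steps are then tracking steps, and $|e_{k+1}|\le L\delta_k\to0$. ∎

### E. Proof of Proposition 2

Write $\kappa=\kappa(L)$.

*Step 1: the constants.* Consider the open planar sets
$$U=\{(r,v):r>0,\ v>\ln S(e^r)\},\qquad V=\{(r,v):v<\ln L,\ r>\kappa I(e^v/L)\}.$$
The set $U$ is convex by Section II-B, and $V$ is convex by (4). A common point would have $S(e^r)<L$ and $r>\kappa I(S(e^r)/L)$, contradicting (1). Hence there are $(\lambda,\alpha)\ne0$ and $\gamma$ such that $\lambda v-\alpha r>\gamma$ on $U$ and $\lambda v-\alpha r<\gamma$ on $V$.

Since $U$ contains upward rays, $\lambda\ge0$. Since $V$ contains rightward rays, $\alpha\ge0$. The case $\lambda=0$ is impossible, because $r$ is unbounded on $U$. We may therefore take $\lambda=1$. The case $\alpha=0$ would give $\ln L\le\gamma\le\ln L_c$, so $\alpha>0$.

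Put $c=e^\gamma$. Passing to the boundaries of $U$ and $V$ gives (9) and
$$Lt\le c\,e^{\alpha\kappa I(t)},\qquad0\le t\le1 .\tag{13}$$
As $S(\rho)/\rho\to1$ when $\rho\to\infty$, (9) forces $\alpha\le1$.

*Step 2: a one-dimensional prediction rule.* For $\bar y\in(-1,1)$ and $y\in[-1,1]$, define
$$\mathrm{kl}(y,\bar y)=I(y)-I(\bar y)-I'(\bar y)(y-\bar y)\ \ge0 .$$
This is the relative entropy between two $\pm1$-valued random variables with means $y$ and $\bar y$.

For $y,y'\in[-1,1]$, put $w=(y+y')/2$ and $t=|y-y'|/2$. Then
$$\mathrm{kl}(y,\bar y)+\mathrm{kl}(y',\bar y)=2\,\mathrm{kl}(w,\bar y)+I(w+t)+I(w-t)-2I(w)\ \ge\ 2I(t).\tag{14}$$
The inequality follows from (4) and $(w+t)^{2j}+(w-t)^{2j}\ge2w^{2j}+2t^{2j}$. It is a form of the known sharp lower bound on Jensen–Shannon divergence; see [17].

Let $Q(y)=(c/L)\exp(\alpha\kappa\,\mathrm{kl}(y,\bar y))$. By the arithmetic–geometric mean inequality, (14) and (13),
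$$Q(y)+Q(y')\ge\frac{2c}L\,e^{\alpha\kappa I(t)}\ge|y-y'| .$$
Define
$$\pi(\bar y)=\max\Big\{-1,\ \max_{|y|\le1}\big(y-Q(y)\big)\Big\}\in[-1,1].$$
The preceding inequality shows that $y-Q(y)\le\pi(\bar y)\le y+Q(y)$ for every $y\in[-1,1]$. That is,
$$L\,|y-\pi(\bar y)|\le c\,e^{\alpha\kappa\,\mathrm{kl}(y,\bar y)} .\tag{15}$$
We also set $\pi(\pm1)=\pm1$.

*Step 3: the predictor.* Write $F=Lq_*^\top\psi$. The predictor stores a probability vector $q_k$, initially uniform and unchanged except at learning steps. At a learning step it computes
$$z_k=\frac{\psi(x_k)-\psi(b_k)}{\delta_k}\in[-1,1]^d,\qquad\bar y_k=q_k^\top z_k,\qquad\hat y_k=\pi(\bar y_k).$$
This uses only measured regressors and $\psi(0)=0$. Once $y_k=q_*^\top z_k$ is known, let $q_{k+1}$ minimize $D(q\|q_k)$ over probability vectors with $q^\top z_k=y_k$.

We use Csiszár's projection theorem [16]. If a closed convex set of probability vectors contains a point $q_*$ with $D(q_*\|q_k)<\infty$, then the minimizer $q_{k+1}$ over that set exists and
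$$D(q_*\|q_k)\ge D(q_*\|q_{k+1})+D(q_{k+1}\|q_k).$$
By induction the theorem applies at every learning step. The numbers $\eta_k=D(q_{k+1}\|q_k)$ are nonnegative, and their sum is at most $\ln d=\ln(2p+2)$.

Suppose $|\bar y_k|<1$. Map each index $i$ to a random sign with mean $z_{k,i}$. The data processing inequality [15] gives $\eta_k\ge\mathrm{kl}(y_k,\bar y_k)$, and (15) yields (10).

If $\bar y_k=\pm1$, then $z_k$ is constant on the support of $q_k$, which contains the support of $q_*$. In this case $y_k=\bar y_k$ and $s_k=0$. ∎

### F. Proof of Proposition 3

Index the coordinates of $v_i$ and $\varsigma$ by $0,\dots,T-1$. Put $s=S(\rho)$, $J_{-1}=\{0\}$, $\ell_{-1}=0$ and $g_k=\ell_k-\ell_{k-1}$. We maintain the invariant
$$g_k\ge(1-1/\rho)\,\ell_k>0 .\tag{16}$$
It holds at $k=0$, where $g_0=\ell_0=1$.

At time $k<T$, the state $x_k$ lies at distance $g_k$ from the nearer endpoint $b$ of $J_{k-1}$. Extend each $f_i$ affinely over the new segment, with
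$$f_i(x_k)=f_i(b)+v_{ik}\,g_k .$$
This determines $\phi_k$, and hence $\bar u_k$.

For any coefficients as in the statement, $F(x_k)=F(b)+s\varsigma_kg_k$. Here $F(b)$ depends only on $\varsigma_0,\dots,\varsigma_{k-1}$. The two choices of $\varsigma_k$ give next states at distance $2sg_k$ from each other. Choose $\varsigma_k$ so that
$$|x_{k+1}-\operatorname{mid}J_k|\ge sg_k\ge(\rho-\tfrac12)\,\ell_k ,$$
where the second inequality uses (16). Then $\ell_{k+1}\ge\rho\ell_k$, which is (16) at time $k+1$.

After $T$ steps, extend each $f_i$ by constants outside $J_{T-1}$. The resulting functions are 1-Lipschitz and vanish at zero. Finally, $\max_{k\le T}|x_k|\ge\ell_T/2\ge\rho^T/2$. ∎

### G. Proof of Theorem 3

*Part 1.* Use Algorithm 1 with $\hat y_k=0$, so that $s_k\le L$. If $N\ge1$, then (8) gives $\frac12L_c^{N-1}\le L^N$. Thus
$$N\le\frac{\ln(2L_c)}{\ln(L_c/L)} .$$
By (7), the peak is bounded by a function of $L$ alone.

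*Upper bound in Part 2.* Use the predictor of Proposition 2. We have $\rho_N-\frac12\ge\frac12\rho_N^\alpha$. For $N\ge1$, inequalities (8), (9) and (10) give
$$\frac12\,c^{N-1}\Big(\prod_{j=1}^N\rho_j\Big)^{\alpha}\le\prod_{j=1}^Ns_{k_j}\le c^N(2p+2)^{\alpha\kappa(L)} .$$
Hence
$$\prod_{j=1}^N\rho_j\le(2c)^{1/\alpha}(2p+2)^{\kappa(L)} ,$$
uniformly in the horizon. Now apply (7). In both parts, Proposition 1 also gives $e_k\to0$.

*Lower bound for $L\ge L_c$.* Let $\rho$ attain the maximum in (1), and put $t=S(\rho)/L$. Take $T$ and $v_1,\dots,v_p$ from Lemma 1, and apply Proposition 3.

The vector $t\varsigma$ is a convex combination $\sum_i\lambda_iv_i$. The coefficients $a_i=L\lambda_i$ therefore satisfy both Assumption 2 and $\sum_ia_iv_i=S(\rho)\varsigma$. It follows that
$$\Gamma(L,p)\ge\frac12\rho^T\ge\frac12\Big(\frac p{\ln^4p}\Big)^{\ln\rho/I(t)}=\frac12\Big(\frac p{\ln^4p}\Big)^{\kappa(L)} .$$

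*Part 3.* As $L\downarrow L_c$, the feasible values of $\rho$ in (1) converge uniformly to $\rho_c$, and $S(\rho)/L\to1$. Thus $\kappa(L)\to\kappa(L_c)=\ln\rho_c/\ln2$. Combine the lower bound at $L_c$ with the upper bound in Part 2 and the monotonicity of $\Gamma$ in $L$. ∎

### H. Proof of Theorem 4

The first claim follows from $\Gamma^\circ\le\Gamma$. For the second, we may take $L=L_c$. We may also assume $p\ge25$, since the initial error alone gives peak 1. Put
$$X=(p/25)^{1/3},\qquad h=\rho_c-\tfrac12=L_c(1-1/\rho_c).$$

*The functions.* A word $(j_1,\dots,j_k)$ of odd integers, possibly negative, defines points by $x_0=1$ and
$$x_{i+1}=\operatorname{mid}J_i+j_{i+1}h\,\ell_i .$$
Then $\ell_0=1$ and $\ell_{i+1}=(\frac12+|j_{i+1}|h)\ell_i\ge\rho_c\ell_i$. In particular, (16) holds with $\rho=\rho_c$. The points $0,x_0,\dots,x_k$ divide $J_k$ into $k+1$ segments.

For every word with $\ell_k\le X$, including the empty word, take the $2^{k+1}$ continuous functions that vanish at zero, have slope $\pm1$ on each segment, and are constant on each side of $J_k$. The total number of functions is at most
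$$\sum_{k\ge0}\ \sum_{\text{words of length }k}2^{k+1}\Big(\frac X{\ell_k}\Big)^3=2X^3\sum_{k\ge0}(4\Sigma)^k,\qquad\Sigma=\sum_{j=1,3,5,\dots}\big(\tfrac12+jh\big)^{-3}.$$
The first two terms of $\Sigma$ are less than $0.2011$ and $0.0143$. The remaining terms sum to at most
$$\frac12\int_3^\infty\big(\tfrac12+jh\big)^{-3}\,dj<0.0122 .$$
Thus $4\Sigma<0.92$, and there are at most $25X^3=p$ functions. Pad the list with zero functions. It does not depend on the controller.

*The adversary.* Take $K_*=0$, $x_0=\sigma=1$ and $x_{mk}\equiv0$. Suppose the trajectory so far is that of a word of length $k$ with $\ell_k\le X$.

After $\bar u_k$ is chosen, let the slope of $F$ on the newest segment range over $[-L_c,L_c]$. The next state then ranges over a closed interval of length $2L_cg_k\ge2h\ell_k$. This interval contains a point $\operatorname{mid}J_k+jh\ell_k$ with $j$ odd. Choose the slope that produces this point, and append $j$ to the word.

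Stop at the first $k$ with $\ell_{k+1}>X$. The $k+1$ chosen slopes lie in $[-L_c,L_c]$. They are therefore realized by $L_c$ times a convex combination of the $2^{k+1}$ functions attached to the word of length $k$. This plant satisfies Assumption 2, and its peak exceeds $X/2\ge p^{1/3}/6$. ∎

### I. Proof of Theorem 5

*Lower bound.* Hadamard matrices exist in all orders $2^a12^b$. Since $\log_212$ is irrational, we can choose such an order $h\le p$ with $h/p\to1$.

Let $\rho$ attain $E(R)$, and put $s=S(\rho)$ and $T=\lfloor h\min\{1,R^2/s^2\}\rfloor$. Let $H$ consist of $T$ rows of the Hadamard matrix. Apply Proposition 3 to the columns of $H$, giving coefficient zero to the remaining $p-h$ functions.

The coefficient vector $a=(s/h)H^\top\varsigma$ satisfies $Ha=s\varsigma$ and $\|a\|^2=s^2T/h\le R^2$. Hence
$$\ln\Gamma_2\ge T\ln\rho-\ln2=(1-o(1))\,pE(R).$$

*Upper bound.* The function $F$ is Lipschitz with constant $L=R\sqrt{p+1}$. Run Algorithm 1 with this $L$. At learning steps set $z_k=(\phi(x_k)-\phi(b_k))/\delta_k$, so that $\|z_k\|^2\le p+1$ and $Ly_k=-\Theta_*z_k$.

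Let $\theta_k$ be the orthogonal projection of $\Theta_*$ onto the span of the earlier $z_j^\top$. It is determined by the data. Predict $L\hat y_k=-\theta_kz_k$.

Then $s_k=|\Theta_*z_k^\perp|$, where $z_k^\perp$ is the component of $z_k$ orthogonal to the earlier vectors. At most $p+1$ of the errors $s_k$ are nonzero. By Bessel's inequality, $\sum_ks_k^2\le(p+1)R^2=L^2$.

Apply Proposition 1 and put $M=N-1$. By (8), every $s_{k_j}$ is nonzero, so $M\le p$. If $M<\sqrt p$, then (7) shows that the logarithm of the peak is $O(\sqrt p\ln p)$.

Otherwise, let $\bar\rho$ be the geometric mean of $\rho_1,\dots,\rho_M$. The convexity of $r\mapsto\ln S(e^r)$, inequality (8), and the arithmetic–geometric mean inequality give
$$S(\bar\rho)^M\le2\prod_{j=1}^Ns_{k_j}\le2\Big(\frac{L^2}N\Big)^{N/2}\le2L\Big(\frac{L^2}M\Big)^{M/2}.$$
Therefore
$$M\le(2L)^{2/M}\frac{L^2}{S(\bar\rho)^2}\le(1+o(1))\frac{pR^2}{S(\bar\rho)^2},$$
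uniformly over $M\ge\sqrt p$. Together with $M\le p$, this yields $M\ln\bar\rho\le(1+o(1))\,pE(R)$. The remaining factors in (7) are polynomial in $p$, which completes the proof. ∎
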